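# Sharp Error Floors for AMSGrad over Compressed Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws for quantized and sparse models describe a format by its mean-squared error (MSE). Panferov et al. supported this description with a convergence theorem for Adam with AMSGrad normalization and the straight-through estimator. Their bound has an error floor that is linear in the compression error, with a coefficient that diverges as the stabilizer $\epsilon$ tends to zero. We determine the worst-case floor of this algorithm up to an absolute constant, jointly in the MSE, the dimension, the stabilizer, the gradient bound and the negative curvature of the loss. For small MSE we find the exact constant, which has a sharp threshold. Below a critical amount of negative curvature, adaptivity has no cost relative to SGD. Above it, adaptivity amplifies the MSE by an explicit factor, which reaches $(\kappa+1)^2/(4\kappa)$ on general smooth losses. Here $\kappa$ bounds the condition number of the preconditioner. On such losses the floor for small $\epsilon$ is linear in the root-MSE, and ordinary round-to-nearest quantization attains this order.

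## 1 Introduction

Compressed models are usually trained with the straight-through estimator (STE) [2]: the optimizer updates full-precision weights using gradients evaluated at a compressed copy. Panferov et al. [1] observed that the quality of the resulting models is predicted, across many formats, by the error with which the format represents Gaussian data.

Their Theorem 1 gives an optimization counterpart of this observation for AMSGrad [3]. It bounds the expected squared gradient norm at the compressed iterates by terms that vanish with training, plus an *error floor* caused by compression. An upper bound alone does not tell us whether the floor should scale with the MSE or with its square root, or whether Adam is more sensitive to compression than SGD.

**Contributions.** We answer two questions. Throughout, $N$ is the number of parameters, $M$ the MSE summed over parameters, $L$ the smoothness constant, and $G$ a coordinate-wise gradient bound. The curvature of the loss is at least $-\mu$, where $0\le\mu\le L$. We write
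$$\bar G=\sqrt{G^2+\epsilon},\qquad \kappa=\bar G/\sqrt\epsilon .$$

**Q1: How does the floor scale with the compression error?** We show that the floor is at most
$$\Psi_0(M)=\min\Big\{NG^2,\ \ L^2M+\min\Big\{\tfrac{\kappa}{4}\mu LM,\ \bar G\sqrt{\mu LNM}\Big\}\Big\},\tag{1}$$
and that this is tight up to an absolute constant for every $N\ge4$ and all values of the other parameters. The case $\mu=L$ uses exactly the assumptions of [1].

**Q2: When does adaptivity amplify the compression error?** If
$$\frac\mu L\le\frac{2\kappa}{\kappa^2+1},\tag{2}$$
the worst-case floor equals $\min\{L^2M,NG^2\}$. If (2) fails, it is asymptotic to $\Lambda L^2M$ as $M\to0$, for an explicit $\Lambda>1$.

**Practical Implications.** For small $\epsilon$, our results confirm that the right quantity on general smooth losses is the parameter count times the per-parameter root-MSE. On convex losses it is the MSE itself. In the worst case, halving the rounding error therefore divides the floor by about two in the first setting and by four in the second.

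## 2 Preliminaries

**Compressed Training.** We study the algorithm of [1] without modification. From a fixed $\theta_1\in\mathbb R^N$ and $m_0=v_0=\tilde v_0=0$, it iterates
$$
\begin{aligned}
\hat\theta_t&=\mathcal C(\theta_t), & g_t&=\widetilde\nabla f(\hat\theta_t),\\
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\tilde v_t&=\max(v_t,\tilde v_{t-1}), & \theta_{t+1}&=\theta_t-\eta\Gamma_tm_t,
\end{aligned}
$$
where $\Gamma_t=\mathrm{Diag}(\tilde v_t+\epsilon)^{-1/2}$, $\beta_1,\beta_2\in(0,1)$, and $\mathcal C$ is an arbitrary measurable compressor. Norms without a subscript are Euclidean. The two quantities of interest are
$$\mathcal G_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\hat\theta_t)\|^2,\qquad M_T=\frac1T\sum_{t=1}^T\mathbb E\|\hat\theta_t-\theta_t\|^2 .$$

**Prior Bounds.** Let $\bar e_T=\frac1T\sum_t\mathbb E\|\hat\theta_t-\theta_t\|$. For large $T$ and $\eta=T^{-1/2}$, Theorem 1 of [1] reads
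$$\mathcal G_T\le 2\sqrt{1+\tfrac{NG^2}{\epsilon}}\;GL\sqrt N\,\bar e_T+\frac{2\sqrt{NG^2+\epsilon}}{\sqrt T}\Big(f(\theta_1)-f^*+\frac{L\sigma^2}{\epsilon}\Big)+O\Big(\frac{N^{3/2}}T\Big).\tag{3}$$

*Table 1: Error floors for STE training.*

| Result | Optimizer | Loss | Floor |
|---|---|---|---|
| Lin et al. [4] | SGD | smooth | $O(L^2M)$ |
| Panferov et al. [1] | AMSGrad | smooth | $2\sqrt{1+NG^2/\epsilon}\;GL\sqrt N\,\bar e$ |
| Theorem 2 | AMSGrad | smooth, any $\mu$ | $\Theta(\Psi_0(M))$ |
| Theorem 3(i) | AMSGrad | smooth, $M\to0$ | $(1+o(1))\frac{(\kappa+1)^2}{4\kappa}L^2M$ |
| Theorem 3(ii) | AMSGrad | satisfies (2), e.g. convex | exactly $\min\{L^2M,NG^2\}$ |

**Our Approach.** The proof of (3) uses $f$ as its potential function. We use an envelope of $f$ with a separate smoothing parameter for each coordinate. This parameter depends on the coordinate's effective step-size and may be negative. Coordinates with very large effective step-sizes have small gradients on average, so we account for them separately. The equality case of the resulting inequality leads to the extremal examples.

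## 3 Theoretical Analysis

The first three assumptions are those of [1]. We write $\mathbb E_t$ for expectation given the history up to and including $\hat\theta_t$.

**Assumption 1 (Smoothness).** We have $f\ge f^*$, and $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Gradient oracle).** We have $\mathbb E_tg_t=\nabla f(\hat\theta_t)$ and $\|g_t\|_\infty\le G$, where $G>0$.

**Assumption 3 (Variance).** We have $\mathbb E_t\|g_t-\nabla f(\hat\theta_t)\|^2\le\sigma^2$.

**Assumption 4 (Curvature).** The function $f+\frac\mu2\|\cdot\|^2$ is convex, where $\mu\in[0,L]$.

Assumption 4 adds no restriction, since Assumption 1 implies it with $\mu=L$. For a parameter $k\in(1,\kappa]$, used only in the analysis, define
$$q=\frac{k-1}{k+1},\qquad\lambda=\min\Big\{q,\ \frac{L-\mu}{q(L+\mu)}\Big\},\qquad C=\bar G\Big(1+\frac1k\Big),$$
$$\Lambda(k)=\frac{(1-q\lambda)^2}{(1-q^2)(1-\lambda^2)}=1+\frac{(q-\lambda)^2}{(1-q^2)(1-\lambda^2)},\qquad J(k)=\bar G^2\Big(\frac1k-\frac1\kappa\Big).\tag{4}$$
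Both functions extend continuously to $k=1$, with $\Lambda(1)=1$. The letter $c$ denotes constants that depend only on $L,G,\epsilon,\beta_1,\beta_2$.

**Theorem 1 (Convergence over compressed representations).** *Under Assumptions 1–4, for all $k\in(1,\kappa]$, all $\delta,\eta\in(0,1]$ and all $T\ge1$,*
$$
\begin{aligned}
\mathcal G_T\le(1+\delta)\bigg[\Lambda(k)L^2M_T+NJ(k)+C\Big(\frac{f(\theta_1)-f^*+R_T}{\eta T}+\eta L\min\Big\{N,\frac{\sigma^2}\epsilon\Big\}\Big)\bigg]+\frac{cN}\delta\Big(\eta^2+\frac1T\Big).
\end{aligned}
$$
*The remainder $R_T$ satisfies:*

1. *$R_T=0$ if $\mu=L$;*
2. *$R_T\le kNG^2/(4L)$ if $\|\nabla f\|_\infty\le G$ on all of $\mathbb R^N$;*
3. *$R_T\le cN(N+M_T)(\eta T)^{2/3}$ whenever $\eta T\ge1$.*

**Discussion.** The proof is in Appendix A. To compare with (3), take $\mu=L$, $\eta=T^{-1/2}$ and $\delta=1$. The coefficient of the $T^{-1/2}$ term is at most $4\bar G$, which removes its growth in $\sqrt N$. The last term improves from $O(N^{3/2}/T)$ to $O(N/T)$.

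The main gain is in the floor. Optimizing over $k$ and letting $\delta\to0$ after $T\to\infty$ gives a floor of at most $\Psi_0(M)\le2\bar GL\sqrt{NM}$, which stays bounded as $\epsilon\to0$. Bound (3) uses the mean error norm, whereas ours uses the root mean square. When the two are comparable and $\epsilon\le G^2$, our floor is smaller by a factor of order at least $\kappa\sqrt N$. The choice $k=\kappa$ has $J(k)=0$ and gives a purely quadratic floor.

## 4 Findings

Fix $N,L,\mu,G,\epsilon,\beta_1,\beta_2$ and step-sizes $\eta=\eta_T$ with
$$\eta T\to\infty,\qquad\eta\log T\to0 .$$
These include the step-size of [1]. An *instance* consists of a loss, a compressor, a gradient oracle and a starting point. None of them may depend on $T$, and they must satisfy Assumptions 1–4 for some $\sigma$. For $M>0$, the *worst-case floor* is
$$\Phi(M)=\sup\Big\{\limsup_{T\to\infty}\mathcal G_T\ :\ \text{instances with }\limsup_{T\to\infty}M_T\le M\Big\}.$$
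The following results are proved in Appendices B and C.

### 4.1 Finding 1: One Formula Gives the Floor at Every Compression Level

**Theorem 2 (Order of the floor).** *Let $N\ge4$ and*
$$\Psi(M)=\min\Big\{NG^2,\ \min_{1\le k\le\kappa}\big[\Lambda(k)L^2M+NJ(k)\big]\Big\}.$$
*For every $M>0$,*
$$\tfrac1{24}\Psi_0(M)\le\tfrac18\Psi(M)\le\Phi(M)\le\Psi(M)\le\Psi_0(M).$$

For example, take $\mu=L$ and $\epsilon\le G^2$, and let $d=\sqrt{M/N}$ be the per-parameter root-MSE. Then
$$\frac{\Phi(M)}N\asymp\begin{cases}\kappa L^2d^2,& Ld\le\sqrt\epsilon,\\ GLd,&\sqrt\epsilon\le Ld\le G,\\ G^2,& Ld\ge G.\end{cases}$$

### 4.2 Finding 2: Amplification Begins at a Sharp Curvature Threshold

**Theorem 3 (Exact constants).** *Let $N\ge4$.*

*(i) For every $\mu\in[0,L]$,*
$$\lim_{M\to0}\frac{\Phi(M)}{L^2M}=\Lambda(\kappa).$$
*For $\mu=L$ the limit is $(\kappa+1)^2/(4\kappa)$.*

*(ii) The identity $\Phi(M)=\min\{L^2M,NG^2\}$ holds for all $M>0$ if and only if (2) holds.*

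Amplification thus requires both negative curvature and unequal step-sizes. Since $\Lambda(\kappa)\ge\kappa\mu/(4L)$ by Lemma 4, for $\mu>0$ no floor of the form $O(M)$ can hold uniformly in $\epsilon$.

### 4.3 Finding 3: Round-to-Nearest Attains the Worst-Case Order

The compressor that attains the exact constant is designed for that purpose, but the same order appears for a standard format. The $B$-bit uniform quantizer with step $\Delta$ rounds each coordinate to a nearest element of $\Delta\cdot\{\pm\frac12,\pm\frac32,\dots,\pm(2^{B-1}-\frac12)\}$.

**Theorem 4 (Uniform quantization).** *Let $\mathcal C$ be this quantizer, with $B\ge2$ and $L\Delta\le G$. Let $N\ge2$ and $\mu=L$. There is an instance with $\limsup_TM_T\le N\Delta^2/4$ and*
$$\liminf_{T\to\infty}\mathcal G_T\ \ge\ c_1NL^2\Delta^2\min\Big\{4^B,\ \kappa,\ \frac G{L\Delta}\Big\},$$
*where $c_1>0$ is an absolute constant.*

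This matches $\Psi_0(N\Delta^2/4)$ up to an absolute constant whenever $4^B\ge\min\{\kappa,G/(L\Delta)\}$. All our lower bounds also hold for Adam without the maximum, that is, with $\tilde v_t=v_t$.

## 5 Applications

### 5.1 Application 1: From Gaussian MSE to the Floor

Suppose, in the spirit of [1], that a representation compresses weights of root mean square $w$ with the same error as Gaussian data. Then $M=Nw^2\,\mathrm{GMSE}$, where GMSE is its error on a standard Gaussian input. Under this hypothesis, Theorem 2 gives
$$\frac\Phi N\asymp\min\Big\{G^2,\ L^2w^2\,\mathrm{GMSE}+\min\big\{\kappa\mu Lw^2\,\mathrm{GMSE},\ \bar Gw\sqrt{\mu L\,\mathrm{GMSE}}\big\}\Big\}.$$
The right side does not depend on the model size. By contrast, the per-parameter floor obtained from (3) grows as $\sqrt N$.

### 5.2 Application 2: Choosing the Stabilizer

For $0<\mu<L$, put $\kappa_*=(L+\sqrt{L^2-\mu^2})/\mu$. Condition (2) is equivalent to $\kappa\le\kappa_*$. By Theorem 3, the smallest stabilizer that rules out amplification on the whole class is therefore
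$$\epsilon=\frac{G^2}{\kappa_*^2-1}.$$

## 6 Related Work

The closest result is Theorem 1 of [1]. Earlier analyses of Adam with quantized weights include Hou et al. [5] in the convex case and Chen et al. [6] in the non-convex case. Tang et al. [7] also quantize the optimizer states, and obtain convergence when the relative errors decrease with $T$. Quadratic floors are known for SGD with pruned weights [4] and for momentum SGD without master weights [8]. Xu et al. [9] prove tight finite-grid floors for a different algorithm, and Eamaz [10] proves sharp loss bounds for straight-through SGD on a single trained layer. CAGE [11] avoids a floor by changing the update and the notion of stationarity. We know of no earlier matching bounds for the compression floor of AMSGrad, and no earlier threshold of the form (2).

Several of our tools come from earlier work.

- The virtual iterates follow [1, 12]. Using the second-moment normalization to avoid powers of $1/\epsilon$ is in the spirit of Défossez et al. [13].
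- The Moreau envelope as a potential comes from Davis and Drusvyatskiy [14], and Alacaoglu et al. [15] use it in the AMSGrad metric. Our two-stage envelope also resembles Lasry–Lions regularization [16].
- The number $(\kappa+1)^2/(4\kappa)$ is the classical Kantorovich constant. Treating an optimizer as a feedback system, which suggests our rotating example, is developed in [17]. Rotaru et al. [18] give exact rates for uncompressed gradient descent on the same curvature classes.
- Lemma 5 applies the differential-inclusion method of [19], and Lemma 6 is the familiar oscillation at a rounding threshold [20].

## 7 Discussion and Limitations

We have determined the order of the worst-case compression floor of AMSGrad in every parameter regime. The constant is exact as $M\to0$, and for all $M$ under (2). In the remaining cases a gap of at most a factor of 8 remains.

As in [1], the upper bound needs bounded stochastic gradients and the AMSGrad maximum. It concerns stationarity, so it does not derive the empirical scaling law for the loss. The lower bounds use noisy oracles and constructed losses, and they do not show that language models attain the worst case. For round-to-nearest quantization we prove only the order, and only for $\mu=L$.

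## References

[1] A. Panferov, A. Volkova, I.-V. Modoranu, V. Egiazarian, M. Safaryan, D. Alistarh. Unified scaling laws for compressed representations. arXiv:2506.01863, 2025.

[2] Y. Bengio, N. Léonard, A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.

[3] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[4] T. Lin, S. Stich, L. Barba, D. Dmitriev, M. Jaggi. Dynamic model pruning with feedback. ICLR, 2020.

[5] L. Hou, R. Zhang, J. Kwok. Analysis of quantized models. ICLR, 2019.

[6] C. Chen, L. Shen, H. Huang, W. Liu. Quantized Adam with error feedback. arXiv:2004.14180, 2020.

[7] X. Tang, J. Li, D. Zou. A convergence analysis of adaptive optimizers under floating-point quantization. arXiv:2510.21314, 2025.

[8] M. Nikdan, A. Zandieh, D. Alistarh, V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.

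[9] S.-A. Xu, H. Li, J. Ma, Y. Cui. Beyond shadow weights: Quantization-aware training as quantized-endpoint descent. arXiv:2609.21834, 2026.

[10] A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

[11] S. Tabesh, M. Safaryan, A. Panferov, A. Volkova, D. Alistarh. CAGE: Curvature-aware gradient estimation for accurate quantization-aware training. arXiv:2510.18784, 2025.

[12] D. Zhou et al. On the convergence of adaptive gradient methods for nonconvex optimization. arXiv:1808.05671, 2018.

[13] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.

[14] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[15] A. Alacaoglu, Y. Malitsky, V. Cevher. Convergence of adaptive algorithms for weakly convex constrained optimization. arXiv:2006.06650, 2020.

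[16] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math., 1986.

[17] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[18] T. Rotaru, F. Glineur, P. Patrinos. Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions. arXiv:2406.17506, 2024.

[19] M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. SIAM J. Control Optim., 2005.

[20] M. Nagel, M. Fournarakis, Y. Bondarenko, T. Blankevoort. Overcoming oscillations in quantization-aware training. ICML, 2022.

## Appendix Roadmap

- **Theoretical Support** (Appendix A): the proof of Theorem 1, followed by its lemmas.
- **Tightness of the Floor** (Appendix B): the proofs of Theorems 2 and 3, followed by the extremal instances.
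- **Uniform Quantization** (Appendix C): the proof of Theorem 4.

## A Theoretical Support

Fix $k\in(1,\kappa]$ and set
$$\nu=q\lambda,\qquad b=\frac1{L(1-\nu)},\qquad a=\nu b .$$
Since $\nu\le\frac{L-\mu}{L+\mu}$, we have
$$b-a=\frac1L,\qquad\mu':=\frac1{a+b}=L\frac{1-\nu}{1+\nu}\ge\mu,\qquad\Lambda(k)L^2=\frac1{b^2(1-q^2)(1-\lambda^2)}.\tag{5}$$
If $\lambda<q$, then $\mu'=\mu$.

Let $f_a(y)=\min_z\{f(z)+\frac1{2a}\|z-y\|^2\}$ be the Moreau envelope, with $f_0=f$. Let $\mathcal S$ be the set of diagonal matrices with entries in $[-1,1]$. For $S\in\mathcal S$ and $x\in\mathbb R^N$, solve
$$x=y+b\lambda S\,\nabla f_a(y)$$
for $y$, and define
$$p_S(x)=\nabla f_a(y),\qquad V_S(x)=f_a(y)+\frac{b\lambda}2\langle p_S(x),Sp_S(x)\rangle.\tag{6}$$
Lemma 1 shows that this is well defined. When $\mu=L$, we have $\lambda=a=0$ and $V_S=f$.

For $\Gamma=\mathrm{Diag}(\gamma_i)$ with $\gamma_i\in[\bar G^{-1},\epsilon^{-1/2}]$, define $\tau_i\ge-1$ and $S(\Gamma)=\mathrm{Diag}(s_i)\in\mathcal S$ by
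$$1+q\tau_i=(1-q)\bar G\gamma_i,\qquad s_i=\begin{cases}\tau_i,&\tau_i\le1,\\ 1/\tau_i,&\tau_i>1.\end{cases}\tag{7}$$

**Proof of Theorem 1.** We may assume $M_T<\infty$. Write $h_t=\nabla f(\hat\theta_t)$. Assumption 2 gives $\|h_t\|_\infty,\|m_t\|_\infty\le G$ and
$$\bar G^{-1}I\preceq\Gamma_t\preceq\Gamma_{t-1}\preceq\epsilon^{-1/2}I.$$
In particular, $\mathcal G_T\le NG^2$.

Define the virtual iterates $x_t=\theta_t-\frac{\eta\beta_1}{1-\beta_1}\Gamma_{t-1}m_{t-1}$. Then $x_1=\theta_1$ and
$$x_{t+1}-x_t=-\frac\eta{1-\beta_1}(\Gamma_tm_t-\beta_1\Gamma_{t-1}m_{t-1})=-\eta\Gamma_{t-1}g_t+\eta r_t,\qquad r_t=\frac{(\Gamma_{t-1}-\Gamma_t)m_t}{1-\beta_1}.\tag{8}$$
Telescoping separately in each coordinate gives $\sum_t|r_{t,i}|\le G/((1-\beta_1)\sqrt\epsilon)$. Hence
$$\|r_t\|_\infty\le c,\qquad\sum_t\|r_t\|_1+\sum_t\|r_t\|^2\le cN,\qquad\|x_t-\theta_t\|+\|\theta_{t+1}-\theta_t\|\le c\eta\sqrt N,\tag{9}$$
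where the last bound follows directly from the definitions.

Put $S_t=S(\Gamma_t)$, $p_t=p_{S_{t-1}}(x_t)$, $\delta'=\delta/8$, and
$$D=\frac1T\sum_t\mathbb E\|\hat\theta_t-x_t\|^2,\qquad\mathcal U=\frac1T\sum_t\mathbb E\|\Gamma_{t-1}g_t\|^2 .$$
Young's inequality, Lemma 3 and Assumption 3 give
$$D\le(1+\delta')M_T+\frac{cN\eta^2}{\delta'},\qquad\mathcal U\le\min\Big\{N+\frac{cN}T,\ \frac{\sigma^2+\mathcal G_T}\epsilon\Big\}.\tag{10}$$

By Lemma 2,
$$\|h_t\|^2\le\Lambda(k)L^2\|\hat\theta_t-x_t\|^2+J(k)\|\Gamma_{t-1}h_t\|^2+C\langle p_t,\Gamma_{t-1}h_t\rangle .$$
By (8) and the $2L$-smoothness of $V_S$ from Lemma 1(b),
$$\eta\langle p_t,\Gamma_{t-1}g_t\rangle\le V_{S_{t-1}}(x_t)-V_{S_{t-1}}(x_{t+1})+\eta\langle p_t,r_t\rangle+L\eta^2\|\Gamma_{t-1}g_t-r_t\|^2 .$$
Both $p_t$ and $\Gamma_{t-1}$ are determined before $g_t$ is drawn. We combine the last two displays in expectation and use $\|\Gamma_{t-1}h_t\|^2\le\mathbb E_t\|\Gamma_{t-1}g_t\|^2$. This gives
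$$
\begin{aligned}
\mathcal G_T\le{}&\Lambda(k)L^2D+J(k)\,\mathcal U+\underbrace{\frac C{\eta T}\sum_t\mathbb E\big[V_{S_{t-1}}(x_t)-V_{S_{t-1}}(x_{t+1})\big]}_{\mathrm I}\\
&+\underbrace{\frac CT\sum_t\mathbb E\langle p_t,r_t\rangle}_{\mathrm{II}}+\underbrace{\frac{CL\eta}T\sum_t\mathbb E\|\Gamma_{t-1}g_t-r_t\|^2}_{\mathrm{III}} .
\end{aligned}\tag{11}
$$

**Term I.** Before taking expectations, the sum equals
$$V_{S_0}(x_1)-V_{S_{T-1}}(x_{T+1})+\sum_{t=2}^T\big[V_{S_{t-1}}(x_t)-V_{S_{t-2}}(x_t)\big].$$
At time zero, $1+q\tau_i=(1-q)\kappa\ge1+q$, so $S_0=sI$ with $s\in(0,1]$. By Lemma 1(c), the first two terms total at most $f(\theta_1)-f^*$.

As $\gamma_i$ decreases, $s_i$ first increases and then decreases, always within $[-1,1]$. Its decreases therefore sum to at most 2. By Lemma 1(d),
$$\mathrm I\le C\,\frac{f(\theta_1)-f^*+R_T}{\eta T},\qquad R_T:=b\lambda N\;\mathbb E\max_{t\le T}\max_{S\in\mathcal S}\|p_S(x_t)\|_\infty^2 .$$

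**Term II.** Lemma 2 gives $\|p_t\|\le\kappa(2\|h_t\|+L\|\hat\theta_t-x_t\|)$. By Young's inequality and (9),
$$\mathrm{II}\le\delta'(\mathcal G_T+L^2D)+\frac{cN}{\delta'T}.$$

**Term III.** The entries of $\Gamma_{t-1}g_t$ and $r_t$ are bounded by $c$, so $\|\Gamma_{t-1}g_t-r_t\|^2\le\|\Gamma_{t-1}g_t\|^2+c\|r_t\|_1$. Also,
$$\frac{CL\eta}{\epsilon}\,\mathcal G_T\le\delta'\mathcal G_T+\frac{c\eta^2}{\delta'}NG^2 .$$
With (9) and (10), this yields
$$\mathrm{III}\le CL\eta\min\Big\{N,\frac{\sigma^2}\epsilon\Big\}+\delta'\mathcal G_T+\frac{cN}{\delta'}\Big(\eta^2+\frac1T\Big).$$

**Collecting the terms.** Let $Z$ be the square bracket in Theorem 1. Substituting into (11), and using (10) and $\Lambda(k)\ge1$, gives
$$(1-2\delta')\mathcal G_T\le(1+\delta')^2Z+\frac{cN}{\delta'}\Big(\eta^2+\frac1T\Big).$$
The stated inequality follows because $(1+\delta/8)^2\le(1+\delta)(1-\delta/4)$ on $[0,1]$.

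**The remainder.** If $\mu=L$, then $\lambda=0$ and $R_T=0$. In general,
$$b\lambda\le\frac q{L(1-q^2)}\le\frac k{4L}.$$
By Lemma 1(a), each $p_S(x)$ is a value of $\nabla f$. This proves the second claim.

For the third claim, let $W=\lceil(\eta T)^{1/3}/\eta\rceil$. Then $W\le T$ and $(\eta T)^{1/3}\le\eta W\le2(\eta T)^{1/3}$. Every $t\le T$ lies in a window of $W$ consecutive indices in $\{1,\dots,T\}$. Some index $l$ in this window satisfies
$$\|\hat\theta_l-\theta_l\|^2\le\frac1W\sum_{j=1}^T\|\hat\theta_j-\theta_j\|^2 .$$
By (9), $\|\theta_l-x_t\|\le c\eta W\sqrt N$. The last assertion of Lemma 2, applied with $\hat\theta_l$, now gives
$$\mathbb E\max_{t,S}\|p_S(x_t)\|^2\le c\Big(N+\frac TWM_T+N\eta^2W^2\Big)\le c(N+M_T)(\eta T)^{2/3}.\qquad\blacksquare$$

**Lemma 1 (The envelope).** *For all $z,z'\in\mathbb R^N$,*
$$b\|\nabla f(z')-\nabla f(z)\|\le\|z'-z+a(\nabla f(z')-\nabla f(z))\|.\tag{12}$$
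*The objects in (6) are well defined and have the following properties.*

*(a) There is a point $z$ with $p_S(x)=\nabla f(z)$ and $x=z+(aI+b\lambda S)p_S(x)$.*

*(b) We have $\nabla V_S=p_S$, and $p_S$ is $2L$-Lipschitz.*

*(c) We have $V_S\ge f^*$, and $V_{sI}\le f$ for $s\in[0,1]$.*

*(d) For $S,S'\in\mathcal S$,*
$$V_{S'}(x)-V_S(x)\le\frac{b\lambda}2\sum_i(s_i-s_i')_+\ \max_{S''\in\mathcal S}\|p_{S''}(x)\|_\infty^2 .$$

*Proof.* Put $u=z'-z$ and $w=\nabla f(z')-\nabla f(z)$. The function $f+\frac{\mu'}2\|\cdot\|^2$ is convex and $(L+\mu')$-smooth. Co-coercivity of its gradient gives $\langle w+\mu'u,Lu-w\rangle\ge0$. Dividing by $\mu'L$ and using (5), we get
$$\langle u+aw+bw,\ u+aw-bw\rangle\ge0,$$
which is (12).

Since $a\mu'<1$, the standard properties of the Moreau envelope of a weakly convex function apply [14]. Namely, $f^*\le f_a\le f$, the function $f_a$ is $C^1$, and $\nabla f_a(y)=\nabla f(z)$ for the unique $z$ with $y=z+a\nabla f(z)$. By (12), $\nabla f_a$ is $1/b$-Lipschitz. The map $y\mapsto x-b\lambda S\nabla f_a(y)$ is thus a contraction with factor $\lambda<1$. So (6) is well defined, and (a) holds.

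Let $p=p_S(x)$ and $p'=p_{S'}(x')$, with corresponding points $y,y'$. From $b\|p-p'\|\le\|y-y'\|$ we obtain
$$b(1-\lambda)\|p-p'\|\le\|x-x'\|+b\lambda\|(S-S')p'\| .$$
Hence $p$ and $y$ are locally Lipschitz in $(x,S)$. Since $\lambda\le q$, the Lipschitz constant of $p_S$ is at most
$$L\frac{1-q\lambda}{1-\lambda}\le L(1+q)\le2L.$$
Along a line segment in $(x,S)$ we have $\dot x=\dot y+b\lambda\dot Sp+b\lambda S\dot p$ almost everywhere. Therefore
$$\dot V=\langle p,\dot y\rangle+b\lambda\langle p,S\dot p\rangle+\frac{b\lambda}2\langle p,\dot Sp\rangle=\langle p,\dot x\rangle-\frac{b\lambda}2\langle p,\dot Sp\rangle .$$
Integration proves (b) and (d).

For (c), the smoothness of $f_a$ and its lower bound give $f_a(y)\ge f^*+\frac b2\|p\|^2$. Hence $V_S\ge f^*$. If $S=sI$ with $s\in[0,1]$, smoothness also gives
$$f(x)\ge f_a(x)\ge f_a(y)+b\lambda s\|p\|^2-\frac{b\lambda^2s^2}2\|p\|^2\ge V_{sI}(x).\qquad\blacksquare$$

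**Lemma 2 (Gradient at a perturbed point).** *Let $\Gamma$ be as in (7), and let $x,\hat\theta\in\mathbb R^N$. Put $h=\nabla f(\hat\theta)$ and $p=p_{S(\Gamma)}(x)$. Then*
$$\|h\|^2\le\Lambda(k)L^2\|\hat\theta-x\|^2+J(k)\|\Gamma h\|^2+C\langle p,\Gamma h\rangle .$$
*Moreover, $\|p_S(x)\|\le k(2\|h\|+L\|\hat\theta-x\|)$ for every $S\in\mathcal S$.*

*Proof.* First take any $S\in\mathcal S$, and write $p=p_S(x)$ and $e=\hat\theta-x$. With $z$ from Lemma 1(a) and $a=b\lambda q$,
$$\hat\theta-z+a(h-p)=e+b\lambda(Sp+qh).$$
Thus (12) gives
$$\|h-p\|\le\frac{\|e\|}b+\lambda\|Sp+qh\|.\tag{13}$$
It follows that $(1-\lambda)\|p\|\le2\|h\|+L\|e\|$. Since $1/(1-\lambda)\le1/(1-q)\le k$, the last assertion holds.

Apply Cauchy–Schwarz to (13), with weights $1-\lambda^2$ and $\lambda^2$:
$$\|h-p\|^2\le\frac{\|e\|^2}{b^2(1-\lambda^2)}+\|Sp+qh\|^2 .$$
Now take $S=S(\Gamma)$ and expand the squares:
$$(1-q^2)\|h\|^2\le\frac{\|e\|^2}{b^2(1-\lambda^2)}+2\sum_i(1+q\tau_i)p_ih_i+\sum_iE_i,\tag{14}$$
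where $E_i=-2q(\tau_i-s_i)p_ih_i-(1-s_i^2)p_i^2$.

If $\tau_i\le1$, then $E_i\le0$. If $\tau_i>1$, then $\tau_i-s_i=\tau_i(1-s_i^2)$, and so
$$E_i=(1-s_i^2)(-2q\tau_ip_ih_i-p_i^2)\le q^2(\tau_i^2-1)h_i^2 .$$
In this case, (7) and $1/\gamma_i\ge\sqrt\epsilon$ give
$$\frac{q^2(\tau_i^2-1)}{1-q^2}=\Big(\frac{\bar G\gamma_i}k-1\Big)(\bar G\gamma_i-1)\le\gamma_i^2\Big(\frac{\bar G}k-\sqrt\epsilon\Big)\bar G=J(k)\gamma_i^2 .$$
Finally, $2(1+q\tau_i)/(1-q^2)=C\gamma_i$. Dividing (14) by $1-q^2$ and using (5) finishes the proof. $\blacksquare$

**Lemma 3 (Normalized gradients).** *On every run,*
$$\sum_{t=1}^T\|\Gamma_{t-1}g_t\|^2\le NT+\frac{NG^2}{\epsilon(1-\beta_2)} .$$

*Proof.* Fix a coordinate and let $w_t=1/(\tilde v_t+\epsilon)$. This sequence is non-increasing, $w_tv_t\le1$, and $0\le v_t\le G^2$. We have $g_t^2=v_{t-1}+(v_t-v_{t-1})/(1-\beta_2)$. Summation by parts gives
$$\sum_{t=1}^Tw_{t-1}g_t^2\le T+\frac1{1-\beta_2}\Big(w_{T-1}v_T+\sum_{t=1}^{T-1}(w_{t-1}-w_t)v_t\Big)\le T+\frac{G^2w_0}{1-\beta_2}.\qquad\blacksquare$$

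**Lemma 4 (Size of the amplification).** *For $1\le k\le\kappa$,*
$$\max\Big\{1,\frac{k\mu}{4L}\Big\}\le\Lambda(k)\le1+\frac{k\mu}{4L}.$$

*Proof.* The case $k=1$ is clear, and $\Lambda\ge1$ follows from (4). Since $\lambda\ge\nu$,
$$\Lambda(k)\ge\frac{(1-\nu)^2}{(1-q^2)(1-\nu^2)}=\frac{(k+1)^2}{4k}\cdot\frac{\mu'}L\ge\frac{k\mu}{4L}.$$
If $\lambda=q$, then $\Lambda(k)=1$. Otherwise $\nu<q^2$ and $\mu'=\mu$, so
$$\Lambda(k)-1=\frac{q^2}{1-q^2}\cdot\frac{q^2-\nu}{q^2}\cdot\frac{q^2-\nu}{q^2-\nu^2}\le\frac k4\cdot(1-\nu)\cdot\frac{1-\nu}{1-\nu^2}=\frac{k\mu}{4L}.\qquad\blacksquare$$

## B Tightness of the Floor

**Proof of Theorem 2.** In Theorem 1, let $T\to\infty$ and then $\delta\to0$, using the third bound on $R_T$. Together with $\mathcal G_T\le NG^2$ and continuity at $k=1$, this gives $\Phi\le\Psi$.

Let $n=\lfloor N/4\rfloor$, so that $N\le7n$. Lemmas 6 and 7 below give
$$\Phi(M)\ge\min\{L^2M,NG^2\},\qquad\Phi(M)\ge\min\{\Lambda(k)L^2M,\ nJ(k)\}\quad(1\le k\le\kappa).\tag{15}$$
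If $L^2M\ge nJ(1)$, the choice $k=1$ gives $\Psi\le\min\{NG^2,8L^2M\}\le8\Phi$. Otherwise, since $J(\kappa)=0$, continuity provides a $k$ with $\Lambda(k)L^2M=nJ(k)$. For this $k$ we have $\Psi\le8nJ(k)\le8\Phi$.

It remains to show $\Psi_0/3\le\Psi\le\Psi_0$. Write
$$P(k)=\Lambda(k)L^2M+NJ(k),\qquad E=\min\Big\{\tfrac\kappa4\mu LM,\ \bar G\sqrt{\mu LNM}\Big\}.$$
By Lemma 4,
$$P(\kappa)\le L^2M+\tfrac\kappa4\mu LM,\qquad P(k)\le L^2M+\tfrac k4\mu LM+\frac{N\bar G^2}k .$$
Let $k_*=2\bar G\sqrt{N/(\mu LM)}$, with $k_*=\infty$ if $\mu=0$. There are three cases.

- If $k_*>\kappa$, then $E=\frac\kappa4\mu LM$, and $P(\kappa)\le L^2M+E$.
- If $1\le k_*\le\kappa$, then $\min\{P(\kappa),P(k_*)\}\le L^2M+E$.
- If $k_*<1$, then $L^2M>NG^2$, and $\Psi_0=NG^2$.

In each case $\Psi\le\Psi_0$.

Conversely, $P(k)\ge L^2M$ always. For $k\ge\kappa/2$, Lemma 4 gives $P(k)\ge\kappa\mu LM/8\ge E/2$. For $k\le\kappa/2$, it gives
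$$P(k)\ge\tfrac k4\mu LM+\frac{N\bar G^2}{2k}\ge\frac E2 .$$
Hence $P(k)\ge(L^2M+E)/3$, and $\Psi\ge\Psi_0/3$. $\blacksquare$

**Proof of Theorem 3.** The choice $k=\kappa$ gives $\Phi(M)\le\min\{\Lambda(\kappa)L^2M,NG^2\}$. For each $k<\kappa$ we have $J(k)>0$, so (15) gives $\Phi(M)\ge\Lambda(k)L^2M$ for all small $M$. Letting $k\uparrow\kappa$ proves (i). For $\mu=L$ we have $\lambda=0$, and $\Lambda(\kappa)=1/(1-q^2)=(\kappa+1)^2/(4\kappa)$.

By (4), $\Lambda(\kappa)=1$ exactly when $\big(\frac{\kappa-1}{\kappa+1}\big)^2\le\frac{L-\mu}{L+\mu}$, which is (2). In that case the upper bound meets the first bound in (15). Otherwise (i) shows that $\Phi(M)>L^2M$ for small $M$. $\blacksquare$

**The gradient oracle.** All examples use the following construction. Let $\mathcal C$ be bounded and Borel, and suppose that $h=\nabla f\circ\mathcal C$ satisfies $\|h\|_\infty\le G$ everywhere. Choose *amplitudes* $G_i\in(0,G]$. If $|h_i|\le G_i$, the oracle returns a fresh random $g_i\in\{-G_i,G_i\}$ with mean $h_i$. Otherwise it returns $g_i=h_i$. Assumptions 2 and 3 hold with $\sigma^2=NG^2$.

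Let $\bar h_i$ be $h_i$ clipped to $[-G_i,G_i]$, and set
$$\Gamma=\mathrm{Diag}(G_i^2+\epsilon)^{-1/2},\qquad F=-\Gamma\bar h .$$
A *trajectory* is a Lipschitz curve such that, for almost every $s$,
$$\dot\theta(s)\in\bigcap_{\varrho>0}\overline{\mathrm{conv}}\,\{F(\theta'):\|\theta'-\theta(s)\|<\varrho\}.$$
Where $F$ is continuous, this means $\dot\theta=F(\theta)$.

We will also take direct sums of independent instances. The algorithm acts coordinate-wise, so $\mathcal G_T$ and $M_T$ add over the blocks, while $L$, $\mu$ and $G$ are preserved. Spare coordinates have zero gradient, no noise, and start at a point fixed by the compressor.

**Lemma 5 (From trajectories to iterates).** *Let $\Omega$ be a bounded open set on which $h=\bar h$, and let $U\subset\Omega$ be compact. Let $\psi$ be continuous, with $\psi\le\|h\|^2$ on $\Omega$. Suppose there are $s_1,\psi_0>0$ such that every trajectory on $[0,s_1]$ starting in $U$ has a time $s\in(0,s_1]$ with*
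$$\theta([0,s])\subset\Omega,\qquad\theta(s)\in\operatorname{int}U,\qquad\frac1s\int_0^s\psi(\theta(s'))\,ds'\ge\psi_0 .$$
*Then, for $\theta_1\in U$,*
$$\liminf_T\mathcal G_T\ge\psi_0,\qquad\limsup_TM_T\le\sup_{\theta\in\Omega}\|\mathcal C(\theta)-\theta\|^2 .$$
*The same holds if $\tilde v_t$ is replaced by $v_t$.*

*Proof.* Implicit constants here may depend on the instance. Consider an auxiliary run, continued past time $T$, whose oracle always returns $\pm G_i$ with mean $\bar h_i$. We couple it to the real run so that the two agree until the first exit from $\Omega$.

In the auxiliary run, $v_{t,i}=\tilde v_{t,i}=(1-\beta_2^t)G_i^2$. So the maximum is inactive, and $\Gamma_t\to\Gamma$ geometrically. By (8) and (9), uniformly in $t$ and $l$,
$$\theta_{t+l}-\theta_t=\eta\sum_{j=t}^{t+l-1}F(\theta_j)-\eta\sum_{j=t}^{t+l-1}\Gamma\big(g_j-\bar h(\theta_j)\big)+O(\eta).\tag{16}$$
The second sum consists of bounded martingale differences. Apply Azuma's inequality and a union bound over the $O(T^2)$ pairs with $t\le T$ and $l\le s_1/\eta+1$. On an event $\mathcal E_T$ of probability $1-O(T^{-3})$, the second term of (16) is then $O(\sqrt{\eta\log T})=o(1)$ for all these pairs.

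Fix $\delta\in(0,\psi_0)$. We claim that the following holds on $\mathcal E_T$ for all large $T$. Whenever $t\le T$ and $\theta_t\in U$, there is an integer $1\le l\le s_1/\eta$ with
$$\theta_t,\dots,\theta_{t+l}\in\Omega,\qquad\theta_{t+l}\in U,\qquad\frac1l\sum_{j=t}^{t+l-1}\psi(\theta_j)\ge\psi_0-\delta .$$
Suppose not, and take counterexamples with $T\to\infty$. Interpolate each linearly, placing $\theta_{t+l}$ at time $\eta l$. These curves are uniformly Lipschitz and start in $U$, so a subsequence converges uniformly on $[0,s_1]$.

By (16), each difference quotient of the limit over a sufficiently short interval at $s$ lies in the closed convex hull of the values of $F$ on any prescribed ball around $\theta(s)$. The limit is therefore a trajectory. Take its time $s$ from the hypothesis and set $l=\lfloor s/\eta\rfloor$. Uniform convergence gives all three properties far enough along the subsequence, a contradiction.

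Now apply the claim repeatedly from $t=1$. On $\mathcal E_T$, the run stays in $\Omega$ up to time $T$, so it equals the real run. Complete segments cover all but $O(1/\eta)=o(T)$ steps. Letting $\delta\to0$ gives the bound on $\mathcal G_T$. Off $\mathcal E_T$, the real run satisfies $\|\hat\theta_t-\theta_t\|=O(T)$, so that event contributes $O(1/T)$ to $M_T$. $\blacksquare$

**Lemma 6 (Oscillation at a threshold).** *We have $\Phi(M)\ge\min\{L^2M,NG^2\}$.*

*Proof.* Let $d=\min\{\sqrt{M/N},G/L\}$. In one dimension take $f(\theta)=L\theta^2/2$ and amplitude $G$. Let $\mathcal C(\theta)=d$ for $\theta\ge0$, and $\mathcal C(\theta)=-d$ otherwise. Trajectories move to zero at constant speed and stay there.

Lemma 5 applies with $\Omega=(-d,d)$, $U=[-d/2,d/2]$ and $\psi\equiv L^2d^2$. The compression error on $\Omega$ is at most $d$. Take $N$ copies. $\blacksquare$

**Lemma 7 (Rotation around a saddle).** *For $n=\lfloor N/4\rfloor\ge1$ and $1\le k\le\kappa$,*
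$$\Phi(M)\ge\min\{\Lambda(k)L^2M,\ nJ(k)\}.$$

*Proof.* The case $k=\kappa$ is trivial. If $\Lambda(k)=1$, the claim follows from Lemma 6, because $J(k)\le G^2$. So assume $1<k<\kappa$ and $\lambda<q$. Then $a+b=1/\mu$ and $a/q^2<b$.

**The preconditioner.** Identify $\mathbb R^4$ with $\mathbb C^2$. Give amplitude $G$ to both real components of the first complex coordinate. Give both components of the second the amplitude
$$G'=\sqrt{\bar G^2/k^2-\epsilon}\in(0,G/k].$$
Then $\Gamma=\bar G^{-1}\mathrm{Diag}(1,k)$ on $\mathbb C^2$. Define an orthonormal basis and a scalar by
$$\xi=\frac{(\sqrt k,1)}{\sqrt{k+1}},\qquad\xi'=\frac{(-1,\sqrt k)}{\sqrt{k+1}},\qquad\zeta=\frac{k-1}{2\sqrt k}.$$
A direct computation shows that $\Gamma\xi$ is a positive multiple of $\xi+\zeta\xi'$, and that $1+\zeta^2=1/(1-q^2)$.

**The saddle.** Let $\rho=\sqrt{b^2-a^2/q^4}>0$. In the basis $(\xi,\xi')$, define a Hermitian matrix $H$ by
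$$H^{-1}=-aI+\begin{pmatrix}a/q^2&-\mathrm i\rho\\ \mathrm i\rho&-a/q^2\end{pmatrix}.$$
The right side has eigenvalues $-a\pm b$. Thus $H$ acts on $\mathbb R^4$ as a symmetric matrix with eigenvalues $L,L,-\mu,-\mu$. Set
$$y=H^{-1}\xi=\frac{a(1-q^2)}{q^2}\,\xi+\mathrm i\rho\,\xi',\qquad z=\frac{\mathrm i\rho\zeta}{1+\zeta^2}(\xi+\zeta\xi').$$
Then $-\Gamma Hy=\mathrm i\omega z$ for some $\omega>0$. By (5) and $a/q=b\lambda$,
$$\|y-z\|^2=\frac{a^2(1-q^2)^2}{q^4}+(1-q^2)\rho^2=(1-q^2)\Big(b^2-\frac{a^2}{q^2}\Big)=\frac1{\Lambda(k)L^2}.\tag{17}$$

**The compressor.** Choose $A>0$ with $nA^2<\min\{\Lambda(k)L^2M,nJ(k)\}$, and consider the circle $\mathcal O=\{Ae^{\mathrm i\phi}z:\phi\in\mathbb R\}$. For small $\varrho>0$, let $\Omega$ be its open $2\varrho$-neighborhood and $U$ its closed $\varrho$-neighborhood.

On $\Omega$, the nearest point $\Pi(\theta)=Ae^{\mathrm i\phi}z$ of $\mathcal O$ is unique and depends smoothly on $\theta$. Define
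$$\mathcal C(\theta)=Ae^{\mathrm i\phi}y+H^{-1}\Gamma^{-1}(\theta-\Pi(\theta))\quad\text{on }\Omega,\qquad\mathcal C(\theta)=0\quad\text{elsewhere}.$$

**The loss.** Let $D_0>\sup\|\mathcal C\|$. Let $\chi$ be the even $C^1$ function with $\chi(0)=\chi'(0)=0$ whose second derivative is $1$ on $(0,D_0)$, is $-1$ on $(D_0,2D_0)$, and is $0$ beyond. This function is bounded. In orthonormal eigen-coordinates $u_1,\dots,u_4$ of $H$, set
$$f=\frac L2(u_1^2+u_2^2)-\mu\big(\chi(u_3)+\chi(u_4)\big).$$
Then $f$ satisfies Assumptions 1 and 4, and $\nabla f(\mathcal C(\theta))=H\mathcal C(\theta)$ everywhere.

**The dynamics.** On $\Omega$ we have $h(\theta)=Ae^{\mathrm i\phi}\xi+O(\varrho)$, and elsewhere $h=0$. Since $A^2<J(k)\le kG'^2$,
$$\frac{A^2k}{k+1}<G^2,\qquad\frac{A^2}{k+1}<G'^2 .$$
So $h=\bar h$ everywhere when $\varrho$ is small. On $\Omega$,
$$F(\theta)=\mathrm i\omega\Pi(\theta)-(\theta-\Pi(\theta)).$$
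The vector $\theta-\Pi(\theta)$ is orthogonal in $\mathbb R^4$ to the tangent $\mathrm i\Pi(\theta)$. Along a trajectory, the distance to $\mathcal O$ therefore decays as $e^{-s}$.

Lemma 5, with $s_1=1$ and $\psi\equiv\inf_\Omega\|h\|^2$, together with (17), gives
$$\liminf_T\mathcal G_T\ge A^2-O(\varrho),\qquad\limsup_TM_T\le\frac{A^2}{\Lambda(k)L^2}+O(\varrho).$$
For small $\varrho$, a direct sum of $n$ copies has $\limsup_TM_T\le M$. Letting $\varrho\to0$ yields $\Phi(M)\ge nA^2$. Taking the supremum over admissible $A$ proves the lemma. $\blacksquare$

## C Uniform Quantization

**Proof of Theorem 4.** We build a two-dimensional instance and take $\lfloor N/2\rfloor$ copies. Write $\theta=\Delta(X,Y)$, and let $Q$ be the quantizer in these units. Put
$$K=\min\Big\{4^B,\kappa,\frac G{L\Delta}\Big\}\ge1,\qquad j=\max\{1,\lfloor\sqrt K/4\rfloor\},\qquad\kappa'=\frac{\bar G}{\sqrt{L^2\Delta^2+\epsilon}}\ge\frac K{\sqrt2}.$$
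These choices ensure
$$j\ge\sqrt K/8,\qquad j+1\le2^{B-1},\qquad j^2<2\kappa',\qquad L\Delta j\le G.\tag{18}$$
Let $\Omega=\{|X|<1,\ |Y|<j+1\}$. On this set, the rounding error in each coordinate is at most $\Delta/2$.

**The loss.** The codewords in $\Omega$ are $(\pm\frac12,y)$ with $y\in\mathbb Z+\frac12$ and $|y|\le j+\frac12$. On them define
$$u(\tfrac12,y)=\begin{cases}1,&y<0,\\2,&0<y<j,\\0,&y=j+\frac12,\end{cases}\qquad u(-\tfrac12,y)=-u(\tfrac12,-y).$$
Fix a smooth, compactly supported function $\chi$ that equals $1$ on the disc of radius 2. Fix a smooth function $\varphi$, supported in the open disc of radius $1/2$, with $\nabla\varphi(0)=(0,1)$. Set
$$\tilde f(X,Y)=XY\,\chi\Big(\frac Xj,\frac Yj\Big)-\sum_{(x,y)}\big(u(x,y)+x\big)\,\varphi(X-x,Y-y),$$
where the sum runs over these codewords. At each of them,
$$\nabla\tilde f(x,y)=(y,-u(x,y)).$$

The first term of $\tilde f$ is $j^2$ times a fixed function of $(X/j,Y/j)$. The bumps have disjoint supports and coefficients of size at most $5/2$. Hence $\|\nabla^2\tilde f\|\le c_0$ and $\|\nabla\tilde f\|\le c_0j$ for an absolute constant $c_0\ge2$. The loss
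$$f(\theta)=\frac{L\Delta^2}{c_0}\tilde f(\theta/\Delta)$$
is therefore bounded and $L$-smooth, and $\|\nabla f\|\le G$ by (18).

**The dynamics.** Use the oracle of Appendix B with amplitudes $(G,L\Delta)$. Then $h=\bar h$ on $\Omega$. After a constant rescaling of time, the vector field on $\Omega$ is
$$\dot X=-Q(Y)/\kappa',\qquad\dot Y=u(Q(X),Q(Y)).$$
Let $U$ be the closed square of small half-side $\varrho$ centered at $(0,-j)$. In $\Omega\cap\{Y<0\}$, every trajectory has $\dot X\ge1/(2\kappa')$ and $|\dot Y|\le2$. A trajectory from $U$ therefore enters $\{X>0\}$ within time $O(\varrho)$, at distance $O(\varrho)$ from $(0,-j)$. It then passes through three phases, in which we use $\int_0^jQ(Y)\,dY=j^2/2$.

1. $Y$ rises to $0$ at speed 1, while $X$ rises to $j^2/(2\kappa')+O(\varrho)$. This is less than 1 by (18).
2. $Y$ rises to $j$ at speed 2, while $X$ falls to $j^2/(4\kappa')+O(\varrho)$. This is still positive.
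3. While $X>0$, the coordinate $Y$ cannot decrease, because $u\ge0$. It cannot exceed $j$, because $u=0$ above that line. So $Y=j$, and $X$ falls at speed at least $1/(2\kappa')$ until the trajectory reaches exactly $(0,j)$.

Away from the cell boundaries the field is odd, so the set of trajectories is invariant under $\theta\mapsto-\theta$. The reflected three phases thus take the trajectory from $(0,j)$ to $(0,-j)$, the center of $U$. The whole loop stays in $\Omega$ and takes a uniformly bounded time.

**The gradient norm.** The time average of $Y^2$ is $j^2/3+O(\varrho)$ in phases 1 and 2, and it is $j^2$ in phase 3. For small $\varrho$, the average over the loop is at least $j^2/4$.

On $\Omega$ we have $|Q(Y)|\ge\max\{\frac12,|Y|-\frac12\}\ge|Y|/2$. We may therefore apply Lemma 5 with $\psi=L^2\Delta^2Y^2/(4c_0^2)$. For one block it gives
$$\liminf_T\mathcal G_T\ge\frac{L^2\Delta^2j^2}{16c_0^2}\ge\frac{L^2\Delta^2K}{1024c_0^2},\qquad\limsup_TM_T\le\frac{\Delta^2}2 .$$
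Since $N/3\le\lfloor N/2\rfloor\le N/2$, summing over the blocks proves the theorem with $c_1=1/(3072c_0^2)$. $\blacksquare$
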